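# The Limit of the Exterior Newton Method on Infeasible Strictly Convex Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the exterior Newton method of Coleman and Liu computes when its strictly convex quadratic program has no feasible point. If the step length parameter satisfies $0<\tau_1<1$, the primal iterates converge from every admissible starting point, with no nondegeneracy assumption. The limit minimizes the largest bound violation, then the second largest, and so on, and the objective function breaks the remaining ties. The violated components converge R-linearly, and their rescaled multipliers converge to a hierarchy of infeasibility certificates. An example shows that convergence can fail for every $\tau_1\ge 1$. The same analysis shows that, for real data and provided no weight vanishes, Lawson's algorithm converges R-linearly to the strict Chebyshev approximation without the Haar condition.

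**Keywords:** convex quadratic programming, exterior methods, infeasible problems, strict Chebyshev approximation, Lawson's algorithm

## 1. Introduction

Our subject is the quadratic programming (QP) problem

$$\begin{aligned}\min_{x\in\Re^n}\quad&\Big\{q(x):=\tfrac12x^THx+c^Tx\Big\}\\ \text{subject to}\quad&Ax=b,\quad -e\le x\le e,\end{aligned}\tag{1.1}$$

in the case that its constraints are inconsistent. Here $H$ is symmetric positive definite, $A\in\Re^{m\times n}$ has rank $m<n$, and $e$ is the vector of ones.

Coleman and Liu [5] proposed an exterior Newton method for (1.1), intended in particular for problems that may be infeasible. Its iterates $x^k$ satisfy the equations but may violate the bounds, so they remain well defined when there is no solution. For such problems, [5] shows that the dual iterates $y^k$ are unbounded under a nondegeneracy assumption, and it gives a sufficient test for infeasibility. We ask what becomes of $x^k$. Does it converge, and if so, what problem does its limit solve?

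Let $\mathcal A=\{x:Ax=b\}$. For $t\ge0$, let $v_t(x)$ list the numbers $\max(|x_i|-t,0)$ in nonincreasing order. Among the points of $\mathcal A$ at which $v_1$ is lexicographically least, let $x^*$ be the one that minimizes $q$. We call $x^*$ the *lexicographic solution* of (1.1). It is defined by a chain of linear programs followed by a QP, none of which appears in the algorithm.

We prove that $x^k\to x^*$ whenever the parameter $\tau_1$ that caps the step length lies in $(0,1)$. This range is sharp. The multiplier of each violated bound grows geometrically, at a rate determined by its final violation. The multipliers therefore separate into scales, and each scale certifies one level of the lexicographic problem.

Limits on infeasible problems are known for several other methods. The augmented Lagrangian method solves the closest feasible problem in the Euclidean norm; see Chiche and Gilbert [3] for QP and Andrews, Carpentier and Taylor [1] for more general convex problems. Raghunathan and Di Cairano [10] obtain a Euclidean limit for ADMM, and Todd [16] relates infeasible interior point methods to a search for certificates. The limits in [1, 3, 10] minimize a single norm of the violation. The analysis here must also control multipliers that are exponentially smaller than the largest one and have almost no effect on the dual objective.

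On an infeasible problem, the exterior Newton method turns into an over-relaxed form of Lawson's algorithm for Chebyshev approximation [9, 12]. The classical convergence theory of that algorithm, including Cline's linear rate [4], assumes the Haar condition. Recent work [17] treats polynomial and rational approximation. Without the Haar condition the best approximation need not be unique. We prove that, for real data and if no weight vanishes, Lawson's residuals converge R-linearly to the lexicographic minimizer of $v_0$. This is Rice's strict approximation [11], which Descloux [6] identified as the limit of best $l_p$ approximations.

The closest results of this kind that we know concern continuous-time Physarum dynamics on networks, whose connection with reweighted least squares is described in [14]. Ito, Johansson, Nakagaki and Tero [7] prove that the potentials of the directed model converge to an $\infty$-harmonic function, under a connectivity assumption. Bonifaci, Mehlhorn and Varma [2] obtain a hierarchy of rates for the undirected model, assuming that flow directions stabilize. The picture of successive scales is theirs. We allow arbitrary matrices and long discrete steps, in which a multiplier may change sign or become arbitrarily small. The main new tool is the sorting argument of Lemma 4.4.

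Superscripts count iterations and are dropped when convenient. We write $\mathcal N$ for the null space of $A$, $\mathcal J^c$ for the complement of an index set $\mathcal J$, and $x_{\mathcal J}$ for a subvector. The letter $C$ denotes positive constants independent of $k$. A sequence converges *R-linearly* if its error is $O(\lambda^k)$ for some $\lambda<1$. A sequence $\{a^k\}$ is *subexponential* if $\limsup|a^k|^{1/k}\le1$. Arithmetic is exact, and the algorithms are run without a stopping test.

Section 2 recalls the algorithm, and Section 3 shows that the dual objective diverges geometrically. The violated components are analyzed in Section 4, and global convergence is proved in Section 5. Section 6 treats Lawson's algorithm. Examples and concluding remarks are in Sections 7 and 8.

We end this section with the optimality conditions that will identify the limit. They are a version of Kohlberg's criterion for the nucleolus [8].

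**Lemma 1.1.** *Let $\bar x\in\mathcal A$, $t\ge0$, and $\mathcal V=\{i:|\bar x_i|>t\}$. Partition $\mathcal V$ into level sets $\mathcal S_l=\{i:|\bar x_i|=\sigma_l\}$, where $\sigma_1>\dots>\sigma_L$. Suppose there are numbers $\zeta_i$ with $\zeta_i\bar x_i<0$ $(i\in\mathcal V)$ such that, for every $l$,*

$$\sum_{i\in\mathcal S_l}\zeta_i\nu_i=0\quad\text{for all }\nu\in\mathcal N\text{ that vanish on }\mathcal S_1\cup\dots\cup\mathcal S_{l-1}.\tag{1.2}$$

*Then the lexicographic minimizers of $v_t$ on $\mathcal A$ are exactly the points $x\in\mathcal A$ with $x_{\mathcal V}=\bar x_{\mathcal V}$ and $|x_j|\le t$ for $j\notin\mathcal V$.*

**Proof:** Let $x\in\mathcal A$ differ from $\bar x$ on $\mathcal V$, and let $\mathcal S_l$ be the first level set on which it does. By (1.2) with $\nu=x-\bar x$, some $i\in\mathcal S_l$ has $|x_i|>\sigma_l$. Since $x$ agrees with $\bar x$ on all higher levels, $v_t(x)$ is lexicographically greater than $v_t(\bar x)$. If $x_{\mathcal V}=\bar x_{\mathcal V}$, the same is true when some $|x_j|>t$ with $j\notin\mathcal V$, and otherwise $v_t(x)=v_t(\bar x)$. □

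## 2. The algorithm

We assume that (1.1) is infeasible. The method of [5] decreases the dual function

$$f(y,w)=\tfrac12x^THx-b^Tw+\|y\|_1,\qquad x=H^{-1}(y-c+A^Tw).$$

It has parameters $\rho,\tau_2\in(0,1)$ and $\tau_1>0$. The starting vector $y^0$ is arbitrary, except that it has no zero component, and $w^0$ is chosen so that $x^0\in\mathcal A$. Both properties are preserved by the update

$$(y^{k+1},w^{k+1},x^{k+1})=(y^k,w^k,x^k)+\alpha^k(s_y^k,s_w^k,s_x^k).$$

With $d=x+sign(y)$, every iterate satisfies

$$\nabla q(x)-y\perp\mathcal N,\qquad f=y^Td-q(x).\tag{2.1}$$

### 2.1. *The search direction*

Let $Y=diag(y)$, and put

$$\eta=\frac{\|Yd\|}{\|Y^0d^0\|}+\sum_i\max(|x_i|-1,0),\qquad\theta=\frac{\eta}{\rho+\eta},\qquad D_i=\theta+(1-\theta)|d_i|.$$

By [5, (3.8)–(3.13)], the direction is the unique solution of

$$As_x=0,\qquad Hs_x=s_y+A^Ts_w,\qquad(s_x)_i+D_i(s_y)_i/|y_i|=-d_i.\tag{2.2}$$

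We introduce the trial point $\hat x=x+s_x\in\mathcal A$ and the numbers $u_i=-sign(y_i)\hat x_i$. Then $(s_y)_i=y_i(u_i-1)/D_i$, so that

$$y_i^{k+1}=y_i^k\Big(1+\alpha^k\frac{u_i^k-1}{D_i^k}\Big),\qquad x^{k+1}=(1-\alpha^k)x^k+\alpha^k\hat x^k.\tag{2.3}$$

We call $|y_i|$ the *weight* of index $i$, and write

$$\kappa=s_x^THs_x,\qquad W_{\mathcal J}=\sum_{i\in\mathcal J}|y_i|,\qquad Q_{\mathcal J}=\sum_{i\in\mathcal J}|y_i|(u_i-1)^2,\qquad Q=Q_{\{1,\dots,n\}}.$$

Infeasibility implies $Q>0$. We need the following theorem of Stewart [13] and Todd [15].

**Lemma 2.1.** *For every subspace $\mathcal M$ of a Euclidean space there is a constant $C$ such that, for every vector $a$ and all positive weights $p_i$, the minimizer of $\sum_ip_iz_i^2$ over $z\in a+\mathcal M$ has norm at most $C\|a\|$.*

**Lemma 2.2.** *There is $\theta_0>0$ such that $\theta^k\ge\theta_0$ and $\theta_0\le D_i^k\le2$ for all $i$ and $k$. The sequence $\{\hat x^k\}$ is bounded.*

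**Proof:** The set $\mathcal A$ has positive distance from the box, so $\eta$ is bounded away from zero. This gives the lower bounds. Since $|d_i|\le2+\eta$ and $\rho<1$, we have $D_i=(\eta+\rho|d_i|)/(\rho+\eta)\le2$.

By (2.1) and (2.2), $\hat x$ minimizes

$$\big\|H^{1/2}z+H^{-1/2}c\big\|^2+\sum_i\frac{|y_i|}{D_i}\big(z_i+(1-D_i)\,sign(y_i)\big)^2$$

over $z\in\mathcal A$. This is a weighted least squares problem on a bounded translate of the fixed subspace $\{(H^{1/2}\nu,\nu):\nu\in\mathcal N\}$, so Lemma 2.1 applies. □

### 2.2. *The step length*

The convex function $\psi(\alpha)=f(y+\alpha s_y,w+\alpha s_w)$ has a break point $r_i=D_i/(1-u_i)$ for each $i$ with $u_i<1$. Set $r_i=\infty$ for the other indices. Substituting (2.2) in [5, Lemma 3.4] gives, away from the break points,

$$\psi'(\alpha)=(\alpha-1)\kappa-\sum_i\frac{|y_i|(1-u_i)^2}{D_i}+2\sum_{\{i:\,r_i<\alpha\}}\frac{|y_i|(1-u_i)}{D_i}.\tag{2.4}$$

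Let $\alpha_{opt}$ be the least minimizer of $\psi$ on $[0,\infty)$, or $\infty$ if there is none, and let $\tilde\alpha=\min(\alpha_{opt},1+\theta\tau_1)$. The step length is $\tilde\alpha$ unless this is a break point. In that case it is

$$\beta+\max(\tau_2,1-\theta)(\tilde\alpha-\beta),$$

where $\beta$ is the largest break point strictly below $\tilde\alpha$, or $0$ if there is none. This is rule (3.32) of [5], with coincident break points counted once. The step is at least $\tau_2\tilde\alpha$, and it passes every break point below $\tilde\alpha$.

**Lemma 2.3.** *There is $\underline\alpha\in(0,1)$ such that $\underline\alpha\le\alpha^k\le1+\tau_1$ and*

$$f^k-f^{k+1}\ge\tfrac12\underline\alpha\,(\kappa^k+Q^k).\tag{2.5}$$

*If $\tau_1<1$, then $\{x^k\}$ is bounded.*

**Proof:** By Lemma 2.2, all break points exceed a constant $r_0\in(0,1)$. By (2.4), $\psi'<0$ on $[0,r_0]$, so we may take $\underline\alpha=\tau_2r_0$. The function $\psi$ is nonincreasing on $[0,\alpha^k]$, and integrating (2.4) over $[0,\underline\alpha]$ gives (2.5). If $\tau_1<1$, then $\sup_k|1-\alpha^k|<1$, and the last assertion follows from (2.3). □

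The next lemma adapts the break point argument in [5, Theorem 4.11].

**Lemma 2.4.** *Suppose $(1-\theta^k)\|s_x^k\|\to0$ and $\hat x_i^k\to\bar x_i$, where $|\bar x_i|>1$. Then $u_i^k\to|\bar x_i|$.*

**Proof:** Since $|1-u_j|=|d_j+(s_x)_j|$, we have $D_j=\theta+(1-\theta)|1-u_j|+o(1)$. Hence

$$r_j=1-\theta+\frac{\theta+o(1)}{1-u_j}\qquad\text{whenever }u_j<1.$$

Suppose $k$ is large and $u_i^k<0$. Then $r_i=1-\theta+\theta/(1+|\bar x_i|)+o(1)$, whereas $r_j\ge1-\theta/2-o(1)$ if $u_j\ge-1$. Since $\theta\ge\theta_0$,

$$r_i<a:=\min\big(1,\min\{r_j:u_j\ge-1\}\big).$$

For $\alpha<a$, each index in the last sum of (2.4) has $1-u_j>2$, so its total contribution to (2.4) is negative. Thus $\psi'(\alpha)<0$ for $\alpha<a$, and $\tilde\alpha\ge a>r_i$. The step therefore changes the sign of $y_i$, and $u_i^{k+1}>1$. By (2.3), a step with $u_i>1$ preserves the sign of $y_i$. Hence $u_i^k>1$ for all large $k$. □

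## 3. Detecting infeasibility

In this section $\tau_1<1$. By (2.1) and Lemma 2.3,

$$|(y^k)^T\nu|\le C\|\nu\|\qquad(\nu\in\mathcal N).\tag{3.1}$$

For any index set $\mathcal J$, linear algebra allows us to split each $\nu\in\mathcal N$ as

$$\nu=\nu'+\nu'',\qquad\nu',\nu''\in\mathcal N,\quad\nu'_{\mathcal J^c}=0,\quad\|\nu''\|\le C\|\nu_{\mathcal J^c}\|.\tag{3.2}$$

Applying (3.1) to $\nu'$, we obtain

$$\Big|\sum_{i\in\mathcal J}y_i^k\nu_i\Big|\le C\big(\|\nu\|+W_{\mathcal J}^k\|\nu_{\mathcal J^c}\|\big)\qquad(\nu\in\mathcal N).\tag{3.3}$$

The next two lemmas are used here with $\mathcal J=\{1,\dots,n\}$, and in Section 5 with a smaller set.

**Lemma 3.1.** *Suppose $\{x^k_{\mathcal J^c}\}$ converges and $\kappa^k+Q^k_{\mathcal J}\to0$. Then $\{x^k\}$ and $\{\hat x^k\}$ converge to a common limit.*

**Proof:** We have $s_x^k\to0$. Let $\bar x$ be a limit point of $\{x^k\}$, and let $\mathcal I=\{i\in\mathcal J:|\bar x_i|\ne1\}$. Along the corresponding subsequence, $y^k_{\mathcal I}\to0$ because $Q^k_{\mathcal J}\to0$. By (2.1), $\bar x$ minimizes $q$ on $\{x\in\mathcal A:x_{\mathcal I^c}=\bar x_{\mathcal I^c}\}$. Only finitely many such sets can occur, so there are finitely many limit points. A bounded sequence with finitely many limit points and steps tending to zero converges. □

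**Lemma 3.2.** *Suppose $\hat x^k_{\mathcal J^c}\to a$. Then for all large $k$,*

$$\sum_{i\in\mathcal J}|y_i^k|(u_i^k-1)\le C\big(1+Q^k_{\mathcal J}+W^k_{\mathcal J}\|\hat x^k_{\mathcal J^c}-a\|\big).$$

**Proof:** Consider the finitely many systems $x_{\mathcal J^c}=a$, $x_{\mathcal S}=z$, where $\mathcal S\subseteq\mathcal J$ and $z$ is a vector of signs. Coordinate projections of $\mathcal A$ are closed. Hence there is $\epsilon>0$ such that each system satisfied to within $\epsilon$, componentwise, by a point of $\mathcal A$ has an exact solution in $\mathcal A$. Fix one solution of each solvable system.

For large $k$, take $\mathcal S=\{i\in\mathcal J:|u_i-1|\le\epsilon\}$ and $z=-sign(y_{\mathcal S})$, and let $x'$ be the chosen solution. On $\mathcal S$ we have $|y_i|(u_i-1)=y_i(x_i'-\hat x_i)$. Thus the sum to be bounded differs from $\sum_{i\in\mathcal J}y_i(x'_i-\hat x_i)$ by at most $CW_{\mathcal J\setminus\mathcal S}\le C\epsilon^{-2}Q_{\mathcal J}$. Now apply (3.3). □

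**Theorem 3.3.** *Suppose (1.1) is infeasible and $\tau_1<1$. Then $-f^k\to\infty$ at least geometrically, and $\theta^k\to1$ and $D_i^k\to1$ R-linearly.*

**Proof:** Suppose $\{f^k\}$ is bounded below. By (2.5), $\kappa^k+Q^k\to0$, and Lemma 3.1 gives $\hat x^k\to\bar x\in\mathcal A$. Some component has $|\bar x_i|>1$. By Lemma 2.4 and (2.3), $u_i^k\to|\bar x_i|$ and $|y_i^k|$ eventually increases. This contradicts $Q^k\to0$. Hence $f^k\to-\infty$.

By (2.1), $x$ minimizes $q(z)-y^Tz$ over $z\in\mathcal A$. Together with Lemma 3.2, this gives

$$-f\le q(\hat x)+\sum_i|y_i|(u_i-1)\le C(1+Q).$$

Geometric growth now follows from (2.5). Since $y^Td=f+q(x)$ and $\{x^k\}$ is bounded, $\|Yd\|$ and $\eta$ also grow at least geometrically. Finally, $1-\theta=\rho/(\rho+\eta)$ and $D_i-1=(1-\theta)(|d_i|-1)$. □

In particular, the infeasibility test $-f^k>\frac12\sum_{i,j}|H_{ij}|+\|c\|_1$ of [5, Lemma 4.16] is eventually met.

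## 4. Convergence of the violated components

We isolate the properties that we use, since Lawson's algorithm has them too. In this section $\mathcal A$ is any affine subspace of $\Re^n$, with direction space $\mathcal N$. The sequence $\{\hat x^k\}\subset\mathcal A$ is bounded, the vectors $y^k$ have no zero component, and $u_i^k=-sign(y_i^k)\hat x_i^k$. We assume the following.

- **(A1)** Inequality (3.1) holds, and hence so does (3.3).
- **(A2)** $y_i^{k+1}=\gamma_i^ky_i^k$ with $\gamma_i^k=1+\alpha^k(u_i^k-1)+\epsilon_i^k$. Here $\epsilon^k\to0$ R-linearly, and $\underline\alpha\le\alpha^k\le\bar\alpha$ for constants $0<\underline\alpha\le1\le\bar\alpha<2$.
- **(A3)** If $\hat x_i^k$ converges to a limit of modulus greater than one, then $u_i^k>0$ for all large $k$.

Let $K\ge1$ bound all $|\gamma_i^k|$. For $t\ge1$, put

$$g^k(t)=1+\alpha^k(t-1),\qquad\Gamma^k(t)=\prod_{j<k}g^j(t).$$

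Let $\mathcal V$ be the set of indices $i$ for which $\hat x_i^k$ converges to a limit $\bar x_i$ with $|\bar x_i|>1$. Nothing is assumed about the convergence of the other components.

**Theorem 4.1.** *Suppose (A1)–(A3) hold. Then:*

(i) *$\{y_j^k\}$ is subexponential for every $j\notin\mathcal V$.*

(ii) *For $i\in\mathcal V$, $\hat x_i^k\to\bar x_i$ R-linearly, and $y_i^k/\Gamma^k(|\bar x_i|)\to\zeta_i$ with $\zeta_i\bar x_i<0$.*

(iii) *The numbers $\zeta_i$ satisfy (1.2) on the level sets of $\mathcal V$.*

We give the proof after three lemmas. For a nonempty set $\mathcal J$, define

$$\bar u_{\mathcal J}=\frac1{W_{\mathcal J}}\sum_{i\in\mathcal J}|y_i|u_i,\qquad R_{\mathcal J}(t)=\frac1{W_{\mathcal J}}\sum_{i\in\mathcal J}|y_i|(u_i-t)^2.$$

The first lemma is a local form of the monotonicity on which Lawson's analysis rests. It holds on any set $\mathcal J$, however small its weights are compared with the others.

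**Lemma 4.2.** *Fix $t\ge1$, and let $c_0=\underline\alpha(1-\bar\alpha/2)$. Then*

$$t|y_i^{k+1}|+y_i^{k+1}\hat x_i^k\le|y_i^k|\big[g^k(t)(t-u_i^k)-c_0(u_i^k-t)^2+C|\epsilon_i^k|\big].\tag{4.1}$$

*Moreover, with $\omega^k=\|\epsilon^k\|+\|(\hat x^{k+1}-\hat x^k)_{\mathcal J^c}\|+1/W^k_{\mathcal J}$,*

$$(t-\bar u_{\mathcal J}^{k+1})W_{\mathcal J}^{k+1}\le W_{\mathcal J}^k\big[g^k(t)(t-\bar u_{\mathcal J}^k)-c_0R_{\mathcal J}^k(t)+C\omega^k\big].\tag{4.2}$$

**Proof:** The left side of (4.1) is $|y_i^k|(t|\gamma|-u\gamma)$, where $\gamma=\gamma_i^k$ and $u=u_i^k$. Since $u$ is bounded, it suffices to treat $\epsilon_i^k=0$. Then $\gamma=g+\alpha(u-t)$. The inequality $|\gamma|\le\gamma+(\gamma-g)^2/(2g)$ gives

$$t|\gamma|-u\gamma\le g(t-u)-\alpha\Big(1-\frac{\alpha t}{2g}\Big)(u-t)^2.$$

We have $g\ge\alpha t$ if $\alpha\le1$, and $g\ge t$ if $\alpha\ge1$. Thus $\alpha t/g\le\bar\alpha$, which proves (4.1).

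The left side of (4.2) is $\sum_{i\in\mathcal J}(t|y_i^{k+1}|+y_i^{k+1}\hat x_i^{k+1})$. Sum (4.1) over $\mathcal J$, and apply (3.3) to $y^{k+1}$ and $\nu=\hat x^{k+1}-\hat x^k$, using $W^{k+1}_{\mathcal J}\le KW^k_{\mathcal J}$. □

**Lemma 4.3.** *Fix a nonempty set $\mathcal J$ and a vector $a$ indexed by $\mathcal J^c$. For all but finitely many $t>1$ there is $\delta>0$ with the following property. If $k\ge1/\delta$, $W_{\mathcal J}^k\ge1/\delta$, and both $\hat x^k_{\mathcal J^c}$ and $\hat x^{k+1}_{\mathcal J^c}$ are within $\delta$ of $a$, then*

$$\bar u_{\mathcal J}^k>t\quad\Longrightarrow\quad\bar u_{\mathcal J}^{k+1}>t\ \text{ and }\ W_{\mathcal J}^{k+1}\ge W_{\mathcal J}^k.$$

**Proof:** Call $t$ *exceptional* if there are a point $x\in\mathcal A$ with $x_{\mathcal J^c}=a$ and a nonzero vector $\pi$ supported on $\mathcal J$ such that

$$\pi\perp\{\nu\in\mathcal N:\nu_{\mathcal J^c}=0\},\qquad x_i=t\,sign(\pi_i)\ \text{ whenever }\pi_i\ne0.$$

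If $(t,x,\pi)$ and $(t',x',\pi')$ are two such triples, and $\pi$ and $\pi'$ have the same support and signs, then $0=\pi^T(x-x')=(t-t')\|\pi\|_1$. So there are at most $3^n$ exceptional values.

Let $t>1$ be nonexceptional. There is $\delta_1>0$ such that $R^k_{\mathcal J}(t)\ge\delta_1$ whenever $W^k_{\mathcal J}\ge1/\delta_1$ and $\|\hat x^k_{\mathcal J^c}-a\|\le\delta_1$. Otherwise, by (A1), a limit point of $(\hat x^k,-y^k_{\mathcal J}/W^k_{\mathcal J})$ would show that $t$ is exceptional.

For sufficiently small $\delta\le\delta_1$, the hypotheses give $C\omega^k<c_0\delta_1$. If $\bar u^k_{\mathcal J}>t$, the right side of (4.2) is then negative, so $\bar u^{k+1}_{\mathcal J}>t$. For small $\delta$ we also have

$$W^{k+1}_{\mathcal J}\ge\sum_{i\in\mathcal J}|y_i^k|\gamma_i^k\ge W^k_{\mathcal J}\big(1+\underline\alpha(t-1)-\|\epsilon^k\|\big)\ge W^k_{\mathcal J}.\qquad\square$$

The remaining difficulty is that different indices might take turns carrying the large weights, with none of their components converging. The next lemma excludes this.

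**Lemma 4.4.** *Let $\mathcal J=\mathcal V^c$ be nonempty. For every $t>1$, the numbers $W^k_{\mathcal J}$ are bounded on the set $\{k:\bar u^k_{\mathcal J}>t\}$.*

**Proof:** Suppose not. After decreasing $t$ slightly, we can apply Lemma 4.3 with $a=\bar x_{\mathcal V}$. From some iteration on, $\bar u^k_{\mathcal J}>t$ and $W^k_{\mathcal J}$ is nondecreasing, so $W^k_{\mathcal J}\to\infty$. By the same lemma, no nonexceptional value can lie strictly between the lower and upper limits of $\bar u^k_{\mathcal J}$. Hence $\bar u^k_{\mathcal J}\to\sigma$ for some $\sigma>1$. Inequality (4.2) with $t=\sigma$ then gives $R^k_{\mathcal J}(\sigma)\to0$.

At each iteration, sort $\mathcal J$ by decreasing weight, breaking ties by index. Let $\mu_h^k$ be the $h$th weight, let $\mathcal T_h^k$ consist of the first $h$ indices, and let $\mathcal J_h^k=\mathcal J\setminus\mathcal T_h^k$. Write $W_h^k$, $\bar u_h^k$ and $R_h^k$ for $W^k$, $\bar u^k$ and $R^k(\sigma)$ evaluated on $\mathcal J_h^k$. Consider the statement

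$$P(h):\qquad W_h^k\to\infty\quad\text{and}\quad R_h^k\to0.$$

We have proved $P(0)$. For $1\le h\le|\mathcal J|$, we show that $P(0),\dots,P(h-1)$ imply both $h<|\mathcal J|$ and $P(h)$. Induction then gives a contradiction at $h=|\mathcal J|$.

*The first $h$ indices.* Since $\mu_j^k\le W_{j-1}^k\le n\mu_j^k$, the hypotheses imply that $\mu_h^k\to\infty$ and that, for each fixed $\Lambda\ge1$,

$$\max\big\{|u_i^k-\sigma|:i\in\mathcal J,\ |y_i^k|\ge\mu_h^k/\Lambda\big\}\to0.\tag{4.3}$$

Thus $\gamma_i^k\ge1$ for $i\in\mathcal T_h^k$ and large $k$. For these indices, $y_i$ keeps its sign and

$$|y_i^{k+1}|\ge\mu_h^k\ge\mu_h^{k+1}/K.\tag{4.4}$$

Using (4.3) at $k$ and at $k+1$, we get

$$\hat x_i^k=-\sigma\,sign(y_i^k)+o(1),\qquad\hat x_i^{k+1}=-\sigma\,sign(y_i^k)+o(1)\qquad(i\in\mathcal T_h^k).\tag{4.5}$$

If $\mathcal T_h^k$ were eventually constant, its members would belong to $\mathcal V$, which is impossible. Therefore $h<|\mathcal J|$, and there are infinitely many *switches*, that is, iterations $k$ with $\mathcal T_h^{k+1}\ne\mathcal T_h^k$.

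*At a switch.* Some index $i$ leaves $\mathcal T_h$, and some index $j$ enters it. We have $K|y_j^k|\ge|y_j^{k+1}|\ge|y_i^{k+1}|$. Together with (4.4), this gives

$$W_h^k\ge|y_j^k|\ge\mu_h^k/K,\qquad W_h^{k+1}\ge|y_i^{k+1}|\ge\mu_h^{k+1}/K.$$

At both iterations, the indices with weight below $\mu_h/\Lambda$ carry at most the fraction $nK/\Lambda$ of $W_h$. By (4.3), $R_h\le o(1)+C/\Lambda$ there. Since $\Lambda$ is arbitrary,

$$W_h\to\infty,\quad R_h\to0,\quad\bar u_h\to\sigma\qquad\text{along the switches and their successors.}\tag{4.6}$$

*Between switches.* Let $k'<k''$ be consecutive switches. The set $\mathcal J_h^k$ is constant for $k'<k\le k''$. On its complement, (4.5) shows that $\hat x^k$ and $\hat x^{k+1}$ are within $o(1)$ of a common vector $a$, which equals $\bar x$ on $\mathcal V$ and $\pm\sigma$ on $\mathcal T_h^k$. Only finitely many pairs $(\mathcal J_h^k,a)$ occur. Choose $1<t_-<\sigma<t_+$ with $t_-$ and $t_+$ nonexceptional for all these pairs, and use a common $\delta$ in Lemma 4.3.

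For large $k'$, (4.6) gives $\bar u_h>t_-$ and $W_h\ge1/\delta$ at iteration $k'+1$. By Lemma 4.3, $\bar u_h$ stays above $t_-$, and $W_h$ does not decrease, up to iteration $k''$. If $\bar u_h$ exceeded $t_+$ anywhere in this interval, it would still do so at $k''$, contrary to (4.6).

Since $t_\pm$ can be taken arbitrarily close to $\sigma$, we have $\bar u_h^k\to\sigma$ and $W_h^k\to\infty$ along the whole sequence. Now (4.2) and (4.5) give $R_h^k\to0$ along the iterations that are not switches, and (4.6) covers the switches. This proves $P(h)$. □

**Proof of Theorem 4.1:** (i) Let $\mathcal J=\mathcal V^c$ be nonempty, and fix $t>1$. By Lemma 4.4 with threshold $(1+t)/2$, there is a constant $C_t\ge0$ such that

$$\Psi^k:=(t-\bar u^k_{\mathcal J})W^k_{\mathcal J}+C_t\ge\tfrac12(t-1)W^k_{\mathcal J}\qquad\text{for all }k.$$

Since $1\le g^k(t)\le2t-1$ and $\{\hat x^k_{\mathcal V}\}$ converges, (4.2) gives $\Psi^{k+1}\le(2t-1+o(1))\Psi^k+C$. Hence $\limsup(W^k_{\mathcal J})^{1/k}\le2t-1$. Let $t$ decrease to $1$.

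(ii) Let $\mathcal S_l$ and $\sigma_l$ be the level sets and levels of $\mathcal V$. By (A3), $u_i^k\to\sigma_l$ on $\mathcal S_l$, so

$$|y_i^k|=\Gamma^k(\sigma_l)\exp(o(k))\qquad(i\in\mathcal S_l).\tag{4.7}$$

Since $\alpha^k\ge\underline\alpha$, the ratios $\Gamma^k(\sigma_{l+1})/\Gamma^k(\sigma_l)$ and $1/\Gamma^k(\sigma_l)$ tend to zero R-linearly.

Extend $\bar x_{\mathcal V}$ to a limit point $\bar x$ of $\{\hat x^k\}$, and put $\Delta^k=\hat x^k-\bar x\in\mathcal N$. Assume inductively that $\Delta^k\to0$ R-linearly on $\mathcal U=\mathcal S_1\cup\dots\cup\mathcal S_{l-1}$, and let $\mathcal I=\mathcal U^c$. For $i\in\mathcal S_l$ and large $k$,

$$y_i^{k+1}-g^k(\sigma_l)y_i^k=-\alpha^k|y_i^k|\Delta_i^k+\epsilon_i^ky_i^k.$$

Multiply by $\Delta_i^k$ and sum over $\mathcal S_l$. Applying (3.3) on $\mathcal I$, with $\nu=\Delta^k$, to both $y^k$ and $y^{k+1}$, we obtain

$$\sum_{i\in\mathcal S_l}|y_i^k|(\Delta_i^k)^2\le C\Big(1+W^k_{\mathcal I\setminus\mathcal S_l}+W^k_{\mathcal I}\big(\|\Delta^k_{\mathcal U}\|+\|\epsilon^k\|\big)\Big).$$

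By (i) and (4.7), the right side divided by $\min_{i\in\mathcal S_l}|y_i^k|$ tends to zero R-linearly. This completes the induction.

It follows that $\gamma_i^k/g^k(\sigma_l)\to1$ R-linearly on $\mathcal S_l$. No factor is zero, so $y_i^k/\Gamma^k(\sigma_l)$ has a nonzero limit $\zeta_i$. Its sign is given by (A3).

(iii) Let $\nu\in\mathcal N$ vanish on $\mathcal S_1\cup\dots\cup\mathcal S_{l-1}$. Divide (3.1) by $\Gamma^k(\sigma_l)$ and let $k\to\infty$. □

## 5. Global convergence

We return to the exterior Newton method, with (1.1) infeasible and $\tau_1<1$. Assumption (A1) is (3.1). Assumption (A2) follows from (2.3), Lemma 2.3 and Theorem 3.3, with $\bar\alpha=1+\tau_1$. Assumption (A3) follows from Lemma 2.4, because $\theta^k\to1$ and $\{s_x^k\}$ is bounded.

Thus Theorem 4.1 applies. By (2.3) and $\sup_k|1-\alpha^k|<1$, we also have $x^k_{\mathcal V}\to\bar x_{\mathcal V}$ and $(s_x^k)_{\mathcal V}\to0$ R-linearly. It remains to treat $\mathcal J=\mathcal V^c$.

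**Lemma 5.1.** *We have $\sum_k(\kappa^k+Q^k_{\mathcal J})<\infty$.*

**Proof:** Define

$$\ell^k(z)=q(z)-\sum_{j\in\mathcal J}\big(y_j^kz_j+|y_j^k|\big),\qquad G^k=\ell^k(x^k).$$

In this proof, $\varepsilon^k$ stands for various quantities that tend to zero R-linearly. Multiplication by $W^k_{\mathcal J}$ preserves this property, by Theorem 4.1(i).

Split $s_x^k$ as in (3.2). By (2.1), its first part is orthogonal to both $\nabla\ell^k(x^k)$ and $\nabla\ell^{k+1}(x^{k+1})$. Its second part tends to zero R-linearly. Since $\hat x^k=x^k+s_x^k=x^{k+1}+(1-\alpha^k)s_x^k$, Taylor's formula gives

$$\ell^k(\hat x^k)=G^k+\tfrac12\kappa^k+\varepsilon^k,\qquad\ell^{k+1}(\hat x^k)=G^{k+1}+\tfrac12(1-\alpha^k)^2\kappa^k+\varepsilon^k.$$

By (4.1) with $t=1$, we have $\ell^{k+1}(\hat x^k)-\ell^k(\hat x^k)\ge c_0Q^k_{\mathcal J}-\varepsilon^k$. Therefore

$$G^{k+1}\ge G^k+c_0(\kappa^k+Q^k_{\mathcal J})-\varepsilon^k.\tag{5.1}$$

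Lemma 3.2 gives $G^k\le\ell^k(\hat x^k)+\varepsilon^k\le C(1+Q^k_{\mathcal J})$ for large $k$. If $\{G^k\}$ were unbounded above, (5.1) would therefore force it to grow geometrically from some iteration on. This is impossible, because $G^k\le C(1+W^k_{\mathcal J})$. So $\{G^k\}$ is bounded above, and summing (5.1) proves the lemma. □

We can now answer the question of Section 1.

**Theorem 5.2.** *Suppose (1.1) is infeasible, $\rho,\tau_1,\tau_2\in(0,1)$, and $y^0$ has no zero component. Then:*

(i) *The sequence $\{x^k\}$ converges to the lexicographic solution $x^*$.*

(ii) *If $|x_i^*|>1$, then $x_i^k\to x_i^*$ R-linearly, and $y_i^k/\Gamma^k(|x_i^*|)\to\zeta_i$ with $\zeta_ix_i^*<0$. These limits satisfy (1.2). All other components of $y^k$ are subexponential.*

(iii) *If no component of $x^*$ has modulus $\tau_1/(1+\tau_1)$, then $\alpha^k=1+\theta^k\tau_1$ for all large $k$, and (ii) holds with $\Gamma^k(t)$ replaced by $[1+(1+\tau_1)(t-1)]^k$.*

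**Proof:** By Lemmas 5.1 and 3.1, $x^k$ and $\hat x^k$ converge to a point $\bar x\in\mathcal A$. By the definition of $\mathcal V$, $|\bar x_j|\le1$ on $\mathcal J$. Theorem 4.1 and Lemma 1.1 show that the lexicographic minimizers of $v_1$ form the set

$$\mathcal L=\{x\in\mathcal A:x_{\mathcal V}=\bar x_{\mathcal V},\ |x_j|\le1\ \text{for }j\in\mathcal J\}.$$

For $x\in\mathcal L$, (2.1) gives

$$\nabla q(x^k)^T(x-\bar x)=\sum_{j\in\mathcal J}y_j^k(x_j-\bar x_j).$$

A term with $\bar x_j=-sign(y_j^k)$ is nonnegative. For any other term, $|u_j^k-1|$ is bounded away from zero when $k$ is large, so $|y_j^k|\le CQ^k_{\mathcal J}\to0$. Hence $\nabla q(\bar x)^T(x-\bar x)\ge0$. Thus $\bar x$ is the unique minimizer of $q$ on the convex set $\mathcal L$. This proves (i), and (ii) follows from Theorem 4.1.

For (iii), note that $\mathcal V\ne\emptyset$ by infeasibility, and that indices in $\mathcal V$ eventually have no break point. By (2.4), for $\alpha\le2$ and large $k$,

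$$\psi'(\alpha)\le C(1+W^k_{\mathcal J})-\tfrac12Q^k_{\mathcal V}<0,$$

since $Q^k_{\mathcal V}$ grows geometrically. Therefore $\tilde\alpha^k=1+\theta^k\tau_1$. If this equals $r_j^k$ infinitely often, then $u_j^k\to\tau_1/(1+\tau_1)$ along a subsequence, which the hypothesis excludes. So $\alpha^k=\tilde\alpha^k$ eventually, and $\alpha^k\to1+\tau_1$ R-linearly. The replacement of $\Gamma^k$ only multiplies $\zeta$ by a positive constant on each level set. □

The first level of $\zeta$ proves that no solution of $Ax=b$ lies in a box $[-t,t]^n$ with $t<\|x^*\|_\infty$. Each later level proves that its violation cannot be reduced once the higher levels are fixed.

## 6. Lawson's algorithm

Let $B$ be any real matrix with $n$ rows, let $\phi\in\Re^n$, and let $\mathcal A$ be the set of residuals $\phi-B\xi$. Its direction space $\mathcal N$ is the range of $B$. Starting from positive weights $p^0$, Lawson's algorithm computes

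$$x^k=\arg\min_{x\in\mathcal A}\sum_ip_i^kx_i^2,\qquad p_i^{k+1}=p_i^k|x_i^k|.$$

We omit the customary normalization of the weights, which does not affect $x^k$.

**Theorem 6.1.** *Suppose no weight $p_i^k$ is zero. Then $\{x^k\}$ converges R-linearly to the strict Chebyshev residual, the unique lexicographic minimizer of $v_0$ on $\mathcal A$.*

**Proof:** The sequence $\{x^k\}$ is bounded by Lemma 2.1. For $k\ge1$, put $y_i^k=-p_i^{k-1}x_i^{k-1}$. Then $y^k\perp\mathcal N$, $|y_i^k|=p_i^k$, and $y_i^{k+1}=u_i^ky_i^k$ with $u_i^k=sign(x_i^{k-1})x_i^k$. For every $\lambda>0$, the pair $(\lambda x^k,\lambda^ky^k)$ therefore satisfies (A1)–(A3) on $\lambda\mathcal A$, with $\alpha^k=1$ and $\epsilon^k=0$.

Let $\mathcal V$ be the set of indices for which $x_i^k$ has a nonzero limit, and let $\mathcal J=\mathcal V^c$. Apply Theorem 4.1 for all large $\lambda$. It shows that $x^k_{\mathcal V}$ converges R-linearly, that (1.2) holds on its level sets, and that

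$$(p_j^k)^{1/k}\to0\qquad(j\in\mathcal J).\tag{6.1}$$

By Lemma 1.1 with $t=0$, it suffices to prove that $x^k_{\mathcal J}\to0$ R-linearly.

Let $\bar x$ be a limit point of $\{x^k\}$, let $a=\bar x_{\mathcal J}$, and let $\mathcal M=\{\nu_{\mathcal J}:\nu\in\mathcal N,\ \nu_{\mathcal V}=0\}$. By (3.2), there are vectors $a^k\to a$, converging R-linearly, such that $x^k_{\mathcal J}$ minimizes $\sum_{j\in\mathcal J}p_j^kx_j^2$ on $a^k+\mathcal M$. If $a\in\mathcal M$, Lemma 2.1 gives $\|x^k_{\mathcal J}\|\le C\|a^k-a\|$, as required.

Suppose instead that $a\notin\mathcal M$. Let $\xi^k$ minimize the same weighted sum on $a+\mathcal M$, with value $E^k>0$. Put $\pi_j^k=p_j^k\xi_j^k$ and $z_j^k=p_j^kx_j^k$ for $j\in\mathcal J$. Both $\pi^k$ and $z^k$ are orthogonal to $\mathcal M$, and $a^T\pi^k=E^k$. By the Cauchy–Schwarz inequality, $\pi^k/E^k$ minimizes $\sum_j\pi_j^2/p_j^k$ on the fixed affine set $\{\pi:\pi\perp\mathcal M,\ a^T\pi=1\}$. Lemma 2.1 therefore gives $\|\pi^k\|_1\le CE^k$. For large $k$,

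$$a^Tz^k=(\xi^k)^Tz^k=(\pi^k)^Tx^k_{\mathcal J}=(\pi^k)^Ta^k\ge E^k/2.$$

On the other hand, $|z_j^k|=p_j^{k+1}$, so

$$a^Tz^k=(\xi^{k+1})^Tz^k\le\|\pi^{k+1}\|_1\le CE^{k+1}.$$

Thus $E^{k+1}\ge E^k/(2C)$ for large $k$. Since $E^k\le\sum_jp_j^ka_j^2$, this contradicts (6.1). □

*Remark.* A weight that vanishes remains zero. After the last such event, Theorem 6.1 applies to the projection of $\mathcal A$ on the surviving coordinates. Their residuals converge to the strict residual of the reduced problem.

## 7. Examples

To illustrate Theorem 5.2, let $H=I$ and $c=0$, with constraints

$$x_1+2x_2=9,\qquad x_2+x_3+x_4=7,\qquad x_4+x_5+x_6=3.$$

Minimizing the largest violation forces $x_1=x_2=3$ but leaves a two-dimensional set of points. The next level forces $x_3=x_4=2$, and the objective then selects $x^*=(3,3,2,2,\frac12,\frac12)$. With $\tau_1=\frac12$, the weights $|y_1^k|$ and $|y_2^k|$ grow like $4^k$, while $|y_3^k|$ and $|y_4^k|$ grow like $(5/2)^k$. This limit differs from the Euclidean one of [3], since the sum of squared violations decreases along $(-2,1,-1,0,0,0)\in\mathcal N$.

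The second example shows that the restriction on $\tau_1$ is necessary.

**Theorem 7.1.** *Let $n=2$, $H=I$ and $c=0$, with the single equation $x_1=b$, where $b>1$. If $\tau_1\ge1$, $y_1^0<0$ and $y_2^0\ne0$, then $\{x^k\}$ does not converge.*

**Proof:** By induction $u_1^k=b$, and $|y_1^k|$ grows at least geometrically by (2.3) and Lemmas 2.2 and 2.3. Since $\|Yd\|\ge(b-1)|y_1|$, we have $\sum_k(1-\theta^k)<\infty$. In the second coordinate, $x_2=y_2\ne0$, and (2.2) gives

$$x_2^{k+1}=\Big(1-\frac{\alpha^k}{r_2^k}\Big)x_2^k,\qquad r_2^k=1+(1-\theta^k)\frac{|x_2^k|}{1+|x_2^k|}.$$

Suppose $\{x^k\}$ converges. Then the term of index $1$ eventually dominates (2.4) on $[0,1+\tau_1]$. Since $r_2^k\to1$, we get $\alpha^k=1+\theta^k\tau_1$ for large $k$. Hence

$$x_2^{k+1}=-\big(\tau_1+O(1-\theta^k)\big)x_2^k.$$

The errors are summable and $\tau_1\ge1$, so $x_2^k$ eventually alternates in sign and stays away from zero. This is a contradiction. □

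## 8. Concluding remarks

For $0<\tau_1<1$, the exterior Newton method solves a well-defined problem whenever (1.1) is infeasible. A single run converges to the best point among those of lexicographically least violation, and its multipliers certify every level of violation. The limit does not depend on the starting point or on the parameters within their stated ranges. The same mechanism identifies the limit of Lawson's algorithm for real data without the Haar condition, provided no weight vanishes.

Our rates are asymptotic, and for the exterior Newton method we have proved a rate only for the violated components. Since $\theta^k\to1$, the Newton scaling disappears on infeasible problems. It would be useful to know whether a scaling adapted to each level can give quadratic convergence to $x^*$. Another open question is what replaces Theorem 6.1 for complex data, where the levels are no longer polyhedral.
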